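# A Subspace Criterion for Dimension-Free Zeroth-Order Optimization of Bounded Functions with Compressible Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be any compact set of unit vectors in $\mathbb R^n$. Call a vector $(K,\rho)$-compressible if it has correlation at least $\rho$ with an element of $\pm K$, and let $D_K(\rho)$ be the largest dimension of a subspace of such vectors. We consider functions whose gradients are $L$-Lipschitz and $(K,\rho)$-compressible, and whose range has length at most $\Delta$. More generally, it suffices that the expected initial optimality gap is at most $\Delta$ under Gaussian perturbations of size up to $\epsilon/L$ per coordinate. We prove that randomized methods can find an $\epsilon$-approximate stationary point with $s\cdot\mathrm{poly}(1/\rho,L\Delta\epsilon^{-2})$ function evaluations, uniformly in $n$, if and only if $D_K(\rho)\le s\cdot\mathrm{poly}(1/\rho)$. A single comparison-based method, which does not use $K$, attains the bound, with $\mathcal O(s\epsilon^{-4})$ evaluations for fixed $\rho$, $L$ and $\Delta$. It is dimension-free even for a set $K$ for which estimating one gradient takes $\Omega(\sqrt n)$ evaluations. Under the perturbed-gap assumption, the exponent $4$ cannot be improved in general. If the gap is bounded only at the starting point, the criterion fails.

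**Keywords** derivative-free optimization · zeroth-order optimization · worst-case complexity · compressible gradients · Bernstein widths

## 1 Introduction

We study the problem of finding a point with $\|\nabla f(x)\|\le\epsilon$, where $f:\mathbb R^n\to\mathbb R$ is smooth, possibly nonconvex, and accessible only through its values. Without further structure, $\mathcal O(n\epsilon^{-2})$ evaluations suffice [10], and this is optimal when $n$ is large [17]. The factor $n$ is prohibitive in large problems, so one would like to know which structures remove it.

The usual approach assumes that the gradients are compressible and recovers them by compressed sensing [16, 5]. ZORO [5] uses $\mathcal O(s\log n)$ evaluations per iteration for sparsity level $s$. Grapiglia and McKenzie [7] made it adaptive to $s$ and to the Lipschitz constant, and proved a bound of $\mathcal O(s\log(n)\epsilon^{-2})$ evaluations. Qiu and Tong [13] reduced the cost per iteration to $\mathcal O(s\log\log(n/s))$, and Allen et al. [2] treated gradients of approximately low rank. Each of these methods is built for one known structure and inherits the limits of signal recovery. Even an approximately 1-sparse vector needs $\Omega(\log\log n)$ adaptive measurements [12].

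Some results avoid recovery. Balasubramanian and Ghadimi [3] argued that plain random search adapts to sparsity, but their analysis requires a fixed support [5]. Bounds with weak or no dependence on $n$ are also known when the Hessian has bounded trace norm [18, 1], which does not follow from the compressibility considered here.

We give a necessary and sufficient condition that covers arbitrary structures. A *dictionary* is a nonempty compact set $K$ of unit vectors in $\mathbb R^n$. Put
$$|g|_K=\max_{v\in K}|v^\top g|,$$
and call $g$ *$(K,\rho)$-compressible* if $|g|_K\ge\rho\|g\|$. This includes the gradient models of [2, 5, 7, 13]. For $t\in[0,1]$, define
$$D_K(t)=\max\{\dim E:\ E\text{ is a subspace of }(K,t)\text{-compressible vectors}\}.\tag{1}$$
Suppose that $\nabla f$ is $L$-Lipschitz and $(K,\rho)$-compressible. Suppose also that the range of $f$ has length at most $\Delta$, or just that the weaker assumption A2 below holds. Write $T=L\Delta\epsilon^{-2}$. Our results are the following.

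- **The criterion.** Randomized methods can solve the problem with $s\cdot\mathrm{poly}(1/\rho,T)$ evaluations, uniformly in $n$, if and only if $D_K(t)\le s\cdot\mathrm{poly}(1/t)$ (Theorem 3). In this sense, large subspaces of compressible vectors are the only obstruction to dimension-free optimization.
- **One method for all structures.** If $D_K(t)\le st^{-a}$ with $a\ge1$ fixed, a random search that only compares function values needs $\mathcal O(s\rho^{-a-8}T^2)$ evaluations. It does not use $K$. At the price of a squared logarithm, it finds such a point without knowing any problem parameter (Corollaries 2 and 3).
- **Optimization can be easier than gradient recovery.** There are dictionaries for which this bound is independent of $n$, although finding a direction well correlated with one gradient takes $\Omega(\sqrt n)$ evaluations. For the same dictionaries and large $n$, the factor $T^2$ is optimal under A2, and A2 cannot be replaced by a bound on the gap at $x_0$ alone (Theorem 4).

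The proof has two parts. First, if there are no large compressible subspaces, then Gaussian smoothing cannot cancel compressible gradients, even when the perturbation of each coordinate does not shrink with $n$. Second, a smoothed function can be decreased at a dimension-free rate, provided that the variance of each random step is subtracted from the smoothing variance.

Several ingredients are borrowed. The function $D_K$ is an inverse of the Bernstein numbers of the identity map from $\|\cdot\|$ to $|\cdot|_K$; these numbers are known to give lower bounds for randomized approximation [9]. Lemma 2 is Gordon's form of Dvoretzky's theorem [6], and Lemma 4 is in the spirit of the Maurey–Pisier inequality [11]. Gaussian smoothing [10], comparison-based random steps [4] and decreasing smoothing radii [8] are standard. Replacing future steps by a fresh random sample is the random playout idea from online learning [14].

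**Contents.** Section 2 contains the geometric estimates and a descent lemma. Section 3 presents the method, its complexity and the criterion. Section 4 treats particular dictionaries and proves the separation from gradient recovery.

## 2 Auxiliary Results

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The letters $z$ and $w$ denote independent standard Gaussian vectors in $\mathbb R^n$, and
$$f_r(x)=\mathbb E f(x+rz).$$
Given $x_0\in\mathbb R^n$, $\epsilon>0$, a dictionary $K$ and $\rho\in(0,1]$, we use three assumptions.

**A1** The gradient of $f$ is Lipschitz continuous with constant $L$.

**A2** There is $f_{\rm low}\in\mathbb R$ such that $f\ge f_{\rm low}$ on $\mathbb R^n$, and $f_r(x_0)\le f_{\rm low}+\Delta$ for all $r\in[0,\epsilon/L]$.

**A3** For every $x\in\mathbb R^n$, the vector $\nabla f(x)$ is $(K,\rho)$-compressible.

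Assumption A2 holds whenever $\sup f-\inf f\le\Delta$. We always take $T=L\Delta\epsilon^{-2}\ge1$. Note that $D_K$ is nonincreasing and that $1\le D_K(t)\le D_K(0)=n$.

We use Hermite expansions, the Gaussian Poincaré inequality $\operatorname{Var}H(z)\le\mathbb E\|\nabla H(z)\|^2$, and the following result.

**Lemma 1** (Gordon [6]). *Let $p$ be a seminorm on $\mathbb R^n$ with $p(x)\le b\|x\|$, and let $G$ be an $n\times\ell$ matrix with independent standard Gaussian entries. Then*
$$\mathbb Ep(z)-b\sqrt\ell\le\mathbb E\min_{\|u\|=1}p(Gu)\le\mathbb E\max_{\|u\|=1}p(Gu)\le\mathbb Ep(z)+b\sqrt\ell .$$

### 2.1 Compressible Subspaces

**Lemma 2.** *For every $A\in\mathbb R^{n\times n}$ and $t\in[0,1]$,*
$$\mathbb E|Az|_K\le t\|A\|_F+3\sqrt{D_K(t)}\,\|A\|.$$

*Proof.* Take $G$ as in Lemma 1, with $\ell=D_K(t)+1$. Either $AG$ has a nontrivial kernel, or its range has dimension larger than $D_K(t)$. In both cases, some unit vector $u$ satisfies $|AGu|_K\le t\|AGu\|$. Hence
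$$\min_{\|u\|=1}|AGu|_K\le t\max_{\|u\|=1}\|AGu\|.$$
Applying Lemma 1 to the seminorms $|A\cdot|_K$ and $\|A\cdot\|$, with $b=\|A\|$, gives
$$\mathbb E|Az|_K-\|A\|\sqrt\ell\le t\big(\|A\|_F+\|A\|\sqrt\ell\big).$$
Finally, $(1+t)\sqrt\ell\le2\sqrt{2D_K(t)}\le3\sqrt{D_K(t)}$. ∎

To pass from linear maps to Lipschitz maps, we apply Lemma 2 at all scales, with a different $t$ at each scale. Define the *effective dimension*
$$d_K(\rho)=\inf_\tau\left(\frac12\int_0^1\sqrt{\frac{D_K(\tau(\theta))}{\theta}}\,d\theta\right)^2,\tag{2}$$
where the infimum is over the measurable functions $\tau:(0,1)\to[0,1]$ such that
$$\int_0^1\tau(\theta)^2\,\frac{d\theta}\theta\le\frac{\rho^2}{16}.\tag{3}$$
Clearly $1\le d_K(\rho)\le n$.

**Lemma 3.**

*(a) If $a\ge1$ and $D_K(t)\le st^{-a}$ for all $t\in(0,1]$, then $d_K(\rho)\le4s(4\sqrt a/\rho)^a$.*

*(b) If $n\ge3$, then $d_K(\rho)\le4D_K\big(\rho/(4\sqrt{\ln n})\big)$.*

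*Proof.* For (a), take $\tau(\theta)=\rho\,\theta^{1/(2a)}/(4\sqrt a)$. Then (3) holds, and the expression in parentheses in (2) is at most
$$\sqrt s\,(4\sqrt a/\rho)^{a/2}\cdot\frac12\int_0^1\theta^{-3/4}d\theta=2\sqrt s\,(4\sqrt a/\rho)^{a/2}.$$
For (b), let $t=\rho/(4\sqrt{\ln n})$. Take $\tau=0$ on $(0,1/n)$ and $\tau=t$ on $[1/n,1)$. Then (3) holds, and the same expression is at most $1+\sqrt{D_K(t)}\le2\sqrt{D_K(t)}$. ∎

The next lemma is the main geometric estimate.

**Lemma 4.** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be $\lambda$-Lipschitz, with $\mathbb E\Phi(z)=0$. Then*
$$\mathbb E|\Phi(z)|_K\le\frac\rho4\big(\mathbb E\|\Phi(z)\|^2\big)^{1/2}+6\lambda\sqrt{d_K(\rho)}.$$

*Proof.* For $U:\mathbb R^n\to\mathbb R^n$ with $\mathbb E\|U(z)\|^2<\infty$, and $\theta\in(0,1)$, define the matrix
$$A^U_\theta(z)=\mathbb E_w\left[U\big(\sqrt{1-\theta}\,z+\sqrt\theta\,w\big)\,w^\top\right].$$
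The orthonormal Hermite polynomials $\mathsf h_\beta$, $\beta\in\mathbb N^n$, satisfy
$$\mathbb E_w\left[\mathsf h_\beta\big(\sqrt{1-\theta}\,z+\sqrt\theta\,w\big)w_i\right]=\sqrt{\theta\beta_i}\,(1-\theta)^{(|\beta|-1)/2}\,\mathsf h_{\beta-e_i}(z).$$
Let $U_k$ be the component of $U$ of Hermite degree $k$. It follows that
$$\mathbb E\langle A^U_\theta,A^\Phi_\theta\rangle=\sum_{k\ge1}k\theta(1-\theta)^{k-1}\,\mathbb E[U_k^\top\Phi_k].$$
We have $\int_0^1k(1-\theta)^{k-1}d\theta=1$ and $\Phi_0=0$, and the series $\sum_k\mathbb E[U_k^\top\Phi_k]$ converges absolutely. Therefore
$$\mathbb E[U(z)^\top\Phi(z)]=\int_0^1\mathbb E\langle A^U_\theta,A^\Phi_\theta\rangle\,\frac{d\theta}\theta.\tag{4}$$

Choose a measurable map $U$ with values in $K\cup(-K)$ such that $U^\top\Phi=|\Phi|_K$ everywhere. Let $\tau$ satisfy (3). Gaussian integration by parts shows that $A^\Phi_\theta(z)$ is $\sqrt\theta$ times an average of Jacobians of $\Phi$, so $\|A^\Phi_\theta(z)\|\le\lambda\sqrt\theta$. For each fixed $z$, Lemma 2 now gives
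$$
\begin{aligned}
\langle A^U_\theta(z),A^\Phi_\theta(z)\rangle
&=\mathbb E_w\left[U\big(\sqrt{1-\theta}\,z+\sqrt\theta\,w\big)^\top A^\Phi_\theta(z)\,w\right]\le\mathbb E_w|A^\Phi_\theta(z)\,w|_K\\
&\le\tau(\theta)\|A^\Phi_\theta(z)\|_F+3\lambda\sqrt{\theta D_K(\tau(\theta))}.
\end{aligned}
$$
Insert this in (4), and use the Cauchy–Schwarz inequality and (3):
$$\mathbb E|\Phi(z)|_K\le\frac\rho4\left(\int_0^1\mathbb E\|A^\Phi_\theta\|_F^2\,\frac{d\theta}\theta\right)^{1/2}+3\lambda\int_0^1\sqrt{\frac{D_K(\tau(\theta))}\theta}\,d\theta.$$
By (4) with $U=\Phi$, the first integral equals $\mathbb E\|\Phi(z)\|^2$. Taking the infimum over $\tau$ completes the proof. ∎

### 2.2 Smoothed Gradients

From now on, $d$ is any number with $d\ge d_K(\rho)$. Given $x\in\mathbb R^n$ and $0<r\le\sigma$, write
$$g=\nabla f(x+rw),\qquad\bar g=\mathbb Eg=\nabla f_r(x),\qquad m=\mathbb E\|g\|,\qquad\lambda=L\sigma.\tag{5}$$
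Under A1, $\|g\|$ is a $\lambda$-Lipschitz function of $w$. The Poincaré inequality gives
$$\mathbb E(\|g\|-m)^2\le\lambda^2,\qquad\big(\mathbb E\|g\|^2\big)^{1/2}\le m+\lambda.\tag{6}$$

**Corollary 1.** *Suppose that A1 and A3 hold. Then*
$$\|\bar g\|\ge\tfrac34\rho m-7\lambda\sqrt d.\tag{7}$$

*Proof.* Apply Lemma 4 to $\Phi=g-\bar g$. Since $\mathbb E\|g-\bar g\|^2\le\mathbb E\|g\|^2$, A3 and (6) yield
$$\rho m\le\mathbb E|g|_K\le\|\bar g\|+\mathbb E|g-\bar g|_K\le\|\bar g\|+\frac\rho4(m+\lambda)+6\lambda\sqrt d.$$
This implies (7), because $\rho\le1\le d$. ∎

Thus a stationary point of $f_r$ is surrounded by nearly stationary points of $f$. For fixed $\rho$, this allows $r$ of order $\epsilon/(L\sqrt d)$, whereas A1 alone would require $r$ of order $\epsilon/(L\sqrt n)$.

### 2.3 Sufficient Decrease Condition

**Lemma 5** (Descent Lemma). *Suppose that A1 and A3 hold, and use the notation (5). Let $h>0$ satisfy $h^2\le\rho^2r^2/32$. Put $r_+=\sqrt{r^2-h^2}$ and $y=x+rw$. Let $\xi=1$ if $f(y+\sigma z/\|z\|^2)\ge f(y)$, and $\xi=-1$ otherwise. Then $x^+=x-h\xi z$ satisfies*
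$$f_r(x)-\mathbb Ef_{r_+}(x^+)\ge h\left(\frac{\rho^2}5m-12\lambda\sqrt d\right).\tag{8}$$

*Proof.* Let $F(z)=f_{r_+}(x+hz)$, and let $F_{\rm odd}(z)=(F(z)-F(-z))/2$. Then $\mathbb EF(z)=f_r(x)$ and
$$f_{r_+}(x^+)=\tfrac12\big(F(z)+F(-z)\big)-\xi F_{\rm odd}(z).$$
The left-hand side of (8) is therefore equal to $\mathbb E[\xi F_{\rm odd}(z)]$.

Let $H(z)=f(x+rz)$ have Hermite components $H_k$, and put $\alpha=h/r$. Since $F(z)=\mathbb E_wH(\alpha z+\sqrt{1-\alpha^2}\,w)$, we have $F=\sum_k\alpha^kH_k$. Moreover, $H_1(z)=r\bar g^\top z$. By the Poincaré inequality and (6),
$$\mathbb E\big(F_{\rm odd}(z)-h\bar g^\top z\big)^2\le\alpha^6\operatorname{Var}H(z)\le\alpha^6r^2(m+\lambda)^2.$$
Writing $S=\mathbb E[\xi\,\bar g^\top z]$, we obtain
$$f_r(x)-\mathbb Ef_{r_+}(x^+)\ge h\left(S-\frac{\rho^2}{32}(m+\lambda)\right).\tag{9}$$

We next bound $S$. Let $\xi_0=\operatorname{sign}(g^\top z)$, so that $\mathbb E[\,\|g\|\xi_0z\mid w]=\sqrt{2/\pi}\,g$. By A1,
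$$\left|f\Big(y+\frac{\sigma z}{\|z\|^2}\Big)-f(y)-\frac{\sigma\,g^\top z}{\|z\|^2}\right|\le\frac{L\sigma^2}{2\|z\|^2}.$$
Hence $\xi=\xi_0$ outside the event $B=\{|g^\top z|\le\lambda/2\}$.

Fix $w$ with $g\ne0$. Then $B$ has probability at most $\lambda/(2\|g\|)$. Conditioning on $B$ only truncates the component of $z$ along $g$, so $\mathbb E[zz^\top\mid B,w]\preceq I$. Consequently,
$$\mathbb E\big[\,\|g\|\,|\xi-\xi_0|\,|\bar g^\top z|\ \big|\ w\big]\le2\|g\|\cdot\frac\lambda{2\|g\|}\cdot\|\bar g\|=\lambda\|\bar g\|.$$
The resulting bound is trivial if $g=0$. Also, (6) and the Cauchy–Schwarz inequality give $|\mathbb E[(m-\|g\|)\xi\,\bar g^\top z]|\le\lambda\|\bar g\|$. Combining these estimates,
$$mS\ge\|\bar g\|\left(\sqrt{2/\pi}\,\|\bar g\|-2\lambda\right).\tag{10}$$

Suppose first that $\rho m\ge40\lambda\sqrt d$. Then (7) gives $\|\bar g\|\ge0.575\rho m$, and $2\lambda\le0.05\rho m$. By (10), $S\ge0.235\rho^2m$. Since $(m+\lambda)/32\le0.033m$, the expression in parentheses in (9) is at least $\rho^2m/5$.

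Suppose now that $\rho m<40\lambda\sqrt d$. Since $\|\bar g\|\le m$, (10) gives $S\ge-2\lambda$; if $m=0$, then $S=0$. The expression in parentheses in (9) is then at least
$$-2\lambda-\tfrac{41}{32}\lambda\sqrt d\ge-4\lambda\sqrt d\ge\frac{\rho^2}5m-12\lambda\sqrt d.$$
In both cases, (8) follows. ∎

## 3 New Method and its Complexity

The method moves by $\pm hz_k$ along Gaussian directions. To choose the sign, it adds to the current point a fresh sample of the variance that remains, and makes one comparison there.

> **Algorithm 1.** Random Search with Playouts.
>
> **Step 0.** Given $x_0\in\mathbb R^n$, $\sigma>0$ and an integer $N\ge1$, set $h=\sigma/\sqrt{2N}$ and $k:=0$.
>
> **Step 1.** Sample independent standard Gaussian vectors $w_k$ and $z_k$. Set $r_k=h\sqrt{2N-k}$ and $y_k=x_k+r_kw_k$.
>
> **Step 2.** If $f(y_k+\sigma z_k/\|z_k\|^2)\ge f(y_k)$, set $x_{k+1}=x_k-hz_k$. Otherwise, set $x_{k+1}=x_k+hz_k$.
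>
> **Step 3.** Set $k:=k+1$. If $k<N$, go to Step 1. Otherwise, return a point $\hat y$ chosen uniformly from $y_0,\dots,y_{N-1}$.

**Remark 1.** A Gaussian step of size $h$ changes the expected value of a smooth function by about $h^2/2$ times its Laplacian, which may be of order $nL$. This is where $n$ enters the usual analysis of random search. In Algorithm 1, the relation $r_{k+1}^2=r_k^2-h^2$ cancels this term exactly.

### 3.1 Oracle Complexity for an Arbitrary Dictionary

**Theorem 1.** *Suppose that A1–A3 hold. If $\sigma\le\epsilon/L$ and $N\ge32/\rho^2$, then Algorithm 1 makes $2N$ function evaluations, and*
$$\mathbb E\|\nabla f(\hat y)\|\le\frac5{\rho^2}\left(\frac{\sqrt2\,\Delta}{\sigma\sqrt N}+12L\sigma\sqrt d\right).\tag{11}$$

*Proof.* Put $r_N=h\sqrt N$. For $k<N$ we have $r_k\le r_0=\sigma$ and $h^2\le r_k^2/N\le\rho^2r_k^2/32$. Applying Lemma 5 conditionally on $x_k$ gives
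$$\mathbb Ef_{r_k}(x_k)-\mathbb Ef_{r_{k+1}}(x_{k+1})\ge h\left(\frac{\rho^2}5\mathbb E\|\nabla f(y_k)\|-12L\sigma\sqrt d\right).$$
By A2, the left-hand sides sum to at most $f_\sigma(x_0)-f_{\rm low}\le\Delta$. Dividing by $Nh=\sigma\sqrt{N/2}$ gives (11). ∎

We have not optimized the constants. Set
$$\sigma_*=\frac{\rho^2\epsilon}{480L\sqrt d},\qquad N_*=\left\lceil3\cdot10^9\,d\,\rho^{-8}T^2\right\rceil.$$

**Corollary 2.** *Suppose that A1–A3 hold. If $\sigma\in[\sigma_*/2,\sigma_*]$ and $N\ge N_*$, then $\|\nabla f(\hat y)\|\le\epsilon$ with probability at least $3/4$.*

*Proof.* Each of the two terms contributes at most $\epsilon/8$ to (11). Apply Markov's inequality. ∎

The method can be made fully adaptive. Fix any $\sigma_0>0$. In round $j=0,1,\dots$, for every integer $i$ with $1+i^2\le2^j$, make an independent run of Algorithm 1 from $x_0$ with
$$\sigma=2^i\sigma_0,\qquad N=\lfloor2^j/(1+i^2)\rfloor.$$
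This schedule uses none of $K$, $\rho$, $d$, $L$, $\Delta$ and $\epsilon$. As in [7], we count evaluations until a good point is first produced, without requiring the method to certify it.

**Corollary 3.** *Suppose that A1–A3 hold. The expected number of evaluations until some run returns an $\epsilon$-approximate stationary point is*
$$\mathcal O\left(d\,\rho^{-8}T^2\left[1+\log_2^2(\sigma_0/\sigma_*)\right]\right).$$

*Proof.* Round $j$ costs at most $2^{j+1}\sum_{i\in\mathbb Z}(1+i^2)^{-1}\le7\cdot2^j$ evaluations. Choose $i_*$ with $2^{i_*}\sigma_0\in[\sigma_*/2,\sigma_*]$. Let $j_*$ be the least integer with $2^{j_*}\ge(1+i_*^2)N_*$. By Corollary 2, each round $j\ge j_*$ succeeds independently with probability at least $3/4$. The expected cost is at most
$$7\sum_{j\ge0}2^j\min\{1,4^{j_*-j}\}\le21\cdot2^{j_*}\le42(1+i_*^2)N_*.\qquad∎$$

**Remark 2.** The proofs use A3 only through the inequality $\mathbb E|g|_K\ge\rho\,\mathbb E\|g\|$ for the Gaussian distributions sampled in Step 1. The gradient may therefore be incompressible at some points. The dictionary may also change from one iteration to the next, provided that it is determined before $w_k$ is drawn and has effective dimension at most $d$.

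### 3.2 A Lower Bound and the Criterion

Let $\mathcal N(K,\rho,T)$ be the least number of evaluations with which some randomized method returns an $\epsilon$-approximate stationary point, with probability at least $2/3$, for every $f$ satisfying A1–A3. The method may know $K$ and all parameters, query any points adaptively, and return any point. By scaling, this number depends on $L$, $\Delta$ and $\epsilon$ only through $T$.

Define $\mathcal N_b(K,\rho,T)$ in the same way for the functions that also satisfy $\sup f-\inf f\le\Delta$. Clearly $\mathcal N_b\le\mathcal N$.

**Theorem 2.** *If $T\ge1600$, then $\mathcal N_b(K,\rho,T)>D_K(\rho)/2$.*

*Proof.* Let $D=D_K(\rho)$ and $q=\lceil D/2\rceil$. Let $u_1,\dots,u_D$ be an orthonormal basis of a subspace attaining (1). Put $\alpha=10\epsilon/\sqrt q$ and $\omega=L/(2\alpha)$. For a standard Gaussian vector $c\in\mathbb R^{2D}$, define
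$$f(x)=\frac\alpha\omega\sum_{i=1}^D\left[c_{2i-1}\cos(\omega u_i^\top x)+c_{2i}\sin(\omega u_i^\top x)\right].$$
All gradients lie in the chosen subspace, so A3 holds.

Let $B$ be the event that $c_{2i-1}^2+c_{2i}^2\le4$ for all $i$. On $B$,
$$\|\nabla^2f\|\le2\alpha\omega=L,\qquad\sup f-\inf f\le\frac{4\alpha D}\omega\le\frac{1600\epsilon^2}L\le\Delta.$$
Moreover, $\mathbb P(B)=(1-e^{-2})^D\ge0.74^q$.

Consider a method that makes at most $\lfloor D/2\rfloor$ evaluations and returns $x$. Each evaluation is a linear measurement of $c$. Condition on the method's internal randomness and on all the answers. Let $W'$ be the orthogonal complement of the measurement vectors. It has codimension at most $\lfloor D/2\rfloor$, and the projection of $c$ onto $W'$ is still standard Gaussian.

On the other hand, $\|\nabla f(x)\|/\alpha$ is the norm of the projection of $c$ onto a $D$-dimensional subspace $W$ determined by $x$. Since $\dim(W\cap W')\ge q$, Chernoff's bound gives
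$$\mathbb P(\|\nabla f(x)\|\le\epsilon)\le\mathbb P(\chi_q^2\le q/100)\le(e/100)^{q/2}\le0.17^q.$$
Conditionally on $B$, the success probability is thus at most $(0.17/0.74)^q<1/4$. The same bound holds for some fixed admissible $f$. ∎

We can now state the main result.

**Theorem 3.** *Let $\mathcal K$ be any family of dictionaries, in spaces of arbitrary dimensions, and let $s:\mathcal K\to[1,\infty)$. The following statements are equivalent. In each of them, the constants $C$ and $a$ depend only on the family and on $s$.*

1. *There are $C,a$ such that $D_K(t)\le C\,s(K)\,t^{-a}$ for all $K\in\mathcal K$ and $t\in(0,1]$.*
2. *There are $C,a$ such that $\mathcal N(K,\rho,T)\le C\,s(K)\,\rho^{-a}T^2$ for all $K\in\mathcal K$, $\rho\in(0,1]$ and $T\ge1$.*
3. *There are $C,a$ such that $\mathcal N_b(K,\rho,T)\le C\,s(K)\,(T/\rho)^a$ for all $K\in\mathcal K$, $\rho\in(0,1]$ and $T\ge1$.*

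*When they hold, Algorithm 1 attains a bound of the form in statement 2. Moreover, there is an absolute constant $C_0$ such that, for every dictionary with $n\ge3$, every $\rho\in(0,1]$ and every $T\ge1600$,*
$$\frac12D_K(\rho)\le\mathcal N_b(K,\rho,T)\le\mathcal N(K,\rho,T)\le C_0\,\rho^{-8}T^2\,D_K\!\left(\frac\rho{4\sqrt{\ln n}}\right).\tag{12}$$

*Proof.* In statement 1 we may assume $a\ge1$. Statement 2 then follows from Lemma 3(a) and Corollary 2, with exponent $a+8$. Statement 2 implies statement 3 because $\mathcal N_b\le\mathcal N$. If statement 3 holds, then Theorem 2 gives
$$D_K(t)\le2\mathcal N_b(K,t,1600)\le2C\,s(K)\,(1600/t)^a,$$
which is statement 1. Finally, (12) follows from Theorem 2, Lemma 3(b) and Corollary 2. ∎

The choice $s\equiv1$ characterizes the structures that admit dimension-free polynomial complexity.

## 4 Illustrative Dictionaries

### 4.1 Sparse, Low-Rank and Incoherent Gradients

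**Lemma 6.** *Let $t\in(0,1]$.*

*(a) If $K$ consists of the unit vectors that are $s$-sparse in a fixed orthonormal basis, with $s\le n$, then $s\le D_K(t)\le3s/t^4$.*

*(b) If $K$ consists of the $p\times q$ matrices with unit Frobenius norm and rank at most $s$, then $D_K(t)\le1+2s(p+q)/t^2$.*

*(c) If $|v^\top v'|\le\mu$ for all distinct $v,v'\in K$, and $t^6\ge14\mu$, then $D_K(t)\le6/t^4$.*

*Proof.* Let $E$ be a $D$-dimensional subspace of $(K,t)$-compressible vectors, with orthogonal projection $P$. If $g$ is uniform on the unit sphere of $E$ and $\|v\|=1$, then
$$\mathbb E(v^\top g)^4=\frac{3\|Pv\|^4}{D(D+2)}\le\frac{3\|Pv\|^2}{D^2}.\tag{13}$$

(a) Coordinate subspaces give the lower bound. By the Cauchy–Schwarz inequality, $t^4\le|g|_K^4\le s\sum_ig_i^4$. Taking expectations and using (13) gives $t^4\le3s/D$.

(b) The Poincaré inequality and Jensen's inequality give
$$t\sqrt{D-1}\le t\,\mathbb E\|Pz\|_F\le\mathbb E|Pz|_K\le\mathbb E|z|_K\le\sqrt s\,(\sqrt p+\sqrt q).$$
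The last step uses Lemma 1 to bound the spectral norm of a Gaussian matrix.

(c) If the claim fails, we can take $D=\lfloor6/t^4\rfloor+1\le7/t^4$. Let $J=\{v\in K:\|Pv\|\ge t\}$, which is finite, and let $\Sigma=\sum_{v\in J}\|Pv\|^2$. Then $|J|\le\Sigma/t^2$. The Gram matrix of $J$ has norm at most $1+\mu|J|$, so
$$\Sigma\le D(1+\mu|J|)\le D+\frac{7\mu}{t^6}\Sigma\le D+\frac\Sigma2.$$
Thus $\Sigma\le2D$. Every unit vector $g\in E$ satisfies $|v^\top g|\ge t$ for some $v\in J$. By (13), $t^4\le3\Sigma/D^2\le6/D$, a contradiction. ∎

Case (a) is the model of [13]. It contains the model of [5, 7] with $s=1$, because the decay assumed there implies $\|g\|_\infty^2\ge(2-\pi^2/6)\|g\|^2$. Under A1–A2, for fixed $\rho$ and $T\ge1600$, the complexity is $\Theta(s)$, even if the basis is unknown. Case (b) is the model of [2], with any relative approximation error below one.

### 4.2 Optimization Without Gradient Recovery

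Case (c) puts no restriction on the size of $K$. We use this to construct a dictionary without large compressible subspaces whose compressible vectors cannot be sensed.

**Lemma 7.** *For all sufficiently large $n$, there are a dictionary $K_n\subset\mathbb R^n$ and a random vector $u\in\mathbb R^n$ with the following properties.*

*(a) $D_{K_n}(t)\le42^4\,t^{-24}$ for all $t\in(0,1]$.*

*(b) Almost surely, $0.9\le\|u\|\le1.1$ and $|u|_{K_n}\ge0.6$.*

*(c) Let $1\le N\le\sqrt n/10$ be an integer. If a randomized procedure makes fewer than $N$ adaptive linear measurements of $u$ and returns $x$, then with probability at least $3/4$,*
$$|u^\top x|\le\sqrt{10N/n}\;\|x\|.\tag{14}$$

*Proof.* Let $M=\lceil e^{\sqrt n}\rceil$, and sample independent standard Gaussian vectors $v_1,\dots,v_M$. Standard tail bounds and a union bound show that, with probability tending to one,
$$0.99n\le\|v_i\|^2\le1.01n,\qquad|v_i^\top v_j|\le3n^{-1/4}\|v_i\|\|v_j\|\quad(i\ne j).\tag{15}$$
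Indeed, the second inequality fails for a given pair with probability at most $2e^{-4.5\sqrt n}$.

The sets $\{v:Q(v)>0\}$, where $Q$ is a polynomial of degree at most two, form a class of VC dimension $\mathcal O(n^2)$. By the uniform law of large numbers [15, Theorem 8.3.23], the expected supremum over this class of the difference between empirical and Gaussian measure is $\mathcal O(n/\sqrt M)$. With probability tending to one, that supremum is at most $e^{-\sqrt n/3}$. Integrating over superlevel sets, we then have
$$\left|\frac1M\sum_{i=1}^Me^{-\|y-Av_i\|^2/2}-\mathbb Ee^{-\|y-Az\|^2/2}\right|\le e^{-\sqrt n/3}\tag{16}$$
for all matrices $A$ and vectors $y$ simultaneously.

Fix $v_1,\dots,v_M$ satisfying (15) and (16), and let $K_n=\{v_i/\|v_i\|\}_{i\le M}$. If $t^6\ge42n^{-1/4}$, then (a) follows from Lemma 6(c). Otherwise, $D_{K_n}(t)\le n\le42^4t^{-24}$.

Let $I$ be uniform on $\{1,\dots,M\}$ and independent of $w$, and put $u'=(v_I+w)/\sqrt{2n}$. For large $n$, the vector $u'$ satisfies the inequalities in (b) with probability at least $0.9$. Let $u$ have the law of $u'$ conditioned on this event. Since $0.2/0.9<1/4$, it suffices to prove (14) for $u'$ with probability at least $0.8$.

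Fix the procedure's internal randomness, and count $x$ as one more measurement. After orthogonalizing and padding, we may assume that there are exactly $N$ orthonormal measurement vectors, each determined by the earlier answers. Let $y\in\mathbb R^N$ be the answers multiplied by $\sqrt{2n}$, and let $A(y)$ have the measurement vectors as rows. Given $I$ and the earlier answers, $y_k$ is Gaussian with mean $(A(y)v_I)_k$ and variance one. Hence $y$ has density
$$\frac{(2\pi)^{-N/2}}M\sum_{i=1}^Me^{-\|y-A(y)v_i\|^2/2}\ \ge\ \varphi(y)-(2\pi)^{-N/2}e^{-\sqrt n/3},$$
where $\varphi$ is the Gaussian density with mean zero and covariance $2I_N$. The inequality follows from (16).

The ball $\{\|y\|^2\le20N\}$ has $\varphi$-measure at least $0.9$ by Markov's inequality, and its volume is at most $(40\pi e)^{N/2}$. For large $n$, its probability is therefore at least
$$0.9-(20e)^{N/2}e^{-\sqrt n/3}\ge0.9-e^{2N-\sqrt n/3}\ge0.8.$$
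Since $x$ lies in the row space of $A(y)$, we have $|u'^\top x|\le\|y\|\|x\|/\sqrt{2n}$. On the ball, this gives (14). ∎

**Theorem 4.** *Let $K=K_n$ with $n$ sufficiently large, $\rho=1/4$ and $T\ge40$.*

*(a) For an absolute constant $C$,*
$$\left\lfloor\min\{T^2/256,\ \sqrt n/10\}\right\rfloor\le\mathcal N(K_n,1/4,T)\le CT^2.$$

*(b) Suppose that a randomized method makes fewer than $\lfloor\sqrt n/10\rfloor$ evaluations and returns a direction $x$. Then there is $f$ satisfying A1–A3, with $\sup f-\inf f\le\Delta$ and $\|\nabla f(x_0)\|>\epsilon$, such that with probability at least $3/4$,*
$$|\nabla f(x_0)^\top x|\le2n^{-1/4}\|\nabla f(x_0)\|\,\|x\|.$$

*(c) If A2 is required only for $r=0$, then finding an $\epsilon$-approximate stationary point with probability at least $2/3$ takes at least $\lfloor\sqrt n/10\rfloor$ evaluations in the worst case.*

*Proof.* The upper bound in (a) follows from Lemma 7(a) and Theorem 3. For the lower bounds, normalize $L=\epsilon=1$ and $x_0=0$, so that $\Delta=T$. Let $u$ be as in Lemma 7. For each function below, $f(x)$ is determined by $x$ and $u^\top x$, so Lemma 7(c) applies. A bound that holds on average over $u$ also holds for some fixed $u$.

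For (b), take $f(x)=8\sin(u^\top x/4)$. It satisfies A1–A3, its range has length $16$, and $\nabla f(0)=2u$. Apply (14) with $N=\lfloor\sqrt n/10\rfloor$.

For (a) and (c), let $R\ge0$, and let $\Pi$ be the projection onto the ball of radius $R$ centered at the origin. Define
$$\psi(x)=\sqrt{4+\|x-\Pi x\|^2}-2,\qquad b(x)=u^\top x+\tfrac14\psi(x).$$
Then $\|\nabla\psi\|\le1$, the map $\nabla\psi$ is $\tfrac12$-Lipschitz, and
$$\max\{0,\|x\|-R-2\}\le\psi(x)\le(\|x\|-R)_+.$$
By Lemma 7(b),
$$0.65\le\|\nabla b\|\le1.35,\qquad|\nabla b|_K\ge0.35\ge\tfrac14\|\nabla b\|.$$

Let $\ell=T/4$. Let $\phi$ vanish on $(-\infty,-\ell-8]$, with
$$\phi'(t)=\min\{2,\ (t+\ell+8)_+/4\},$$
and put $f=\phi\circ b\ge0$. Since $\nabla f=\phi'(b)\nabla b$, A3 holds. The Lipschitz constant of $\nabla f$ is at most $1.35^2/4+2/8<1$, so A1 holds.

We have $\phi(t)\le2(t+\ell+8)_+$. If $R=0$, this gives $f(0)\le2\ell+16\le T$, as required in (c). If $R=\sqrt n$ and $r\le1$, it gives
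$$f_r(0)\le2\left(\ell+8+\mathbb E|u^\top z|+\tfrac14\mathbb E(\|z\|-\sqrt n)_+\right)\le2\ell+20\le T.$$
Here we used $\mathbb E\|z\|\le\sqrt n$ and $\operatorname{Var}\|z\|\le1$. Thus A2 holds when $R=\sqrt n$.

Wherever $b(x)\ge-\ell$, we have $\|\nabla f(x)\|\ge1.3>\epsilon$. Now suppose that the output $x$ satisfies (14), and put $\kappa=\sqrt{10N/n}\le n^{-1/4}\le1/4$. Then
$$b(x)\ge-\kappa\|x\|+\kappa\psi(x)\ge-\kappa(R+2).$$
If $R=\sqrt n$ and $N\le\min\{T^2/256,\sqrt n/10\}$, then $b(x)\ge-4\sqrt N\ge-\ell$. If $R=0$ and $N\le\sqrt n/10$, then $b(x)\ge-1/2\ge-\ell$. In each case, a method with fewer than $N$ evaluations fails with probability at least $3/4$. This proves (a) and (c). ∎

### 4.3 Discussion

For the dictionaries $K_n$ and fixed $T$, stationary points can be found with a bounded number of evaluations. By Theorem 4(b), a method that relies on estimating the gradient at a prescribed point cannot achieve this.

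Nor does the upper bound follow from a bound on the Hessian trace. With $R=0$ in the definition of $\psi$, the function $\sin(x_1+\psi(x)/4)$ is bounded, and its gradients are approximately 1-sparse and Lipschitz with a constant independent of $n$. Its Laplacian at the origin is $n/8$.

For known sparse or low-rank structure, the methods of [2, 5, 7, 13] have the better dependence $\epsilon^{-2}$ on the accuracy, and they need only the unperturbed gap. Alternating evaluations between one of them and the schedule of Corollary 3 gives the better of the two guarantees, up to a factor of two. In the same way, one retains the bound $\mathcal O(n\epsilon^{-2})$ when no compressibility is present.

## 5 Conclusion

We characterized the gradient structures for which randomized methods can find stationary points of bounded smooth functions with dimension-free polynomial complexity. The condition is that subspaces of $(K,t)$-compressible vectors have dimension polynomial in $1/t$. The same criterion holds under the weaker assumption A2, and it fails if the gap is controlled only at the starting point. One comparison-based method exploits every such structure without knowing it, including structures whose gradients cannot be recovered at a dimension-free cost.

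Two questions remain open. Under A2, the subspace dimension and the factor $T^2$ are each necessary in general, but we have not shown that their product is. For bounded functions, we do not know whether $T^2$ can be replaced by $T$ for every dictionary satisfying the criterion.
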